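# The Price of Hiding the Edge: Lower Bounds for Topology-Hiding Online SLA Auctions

Claude

*Autonomous unpublished manuscript*

***Abstract*—The EA-Market auction sells short-term edge leases without showing the network to bidders. It is $O(\log\mu)$-competitive, where $\mu$ bounds the network size, bid densities and lease durations, if capacities exceed demands by a factor $C\ge\log\mu$. Its decisions and prices, however, depend on the network. We call a mechanism *hiding* if they reveal nothing beyond which sets of requests are feasible offline.**

**We prove that hiding and a logarithmic ratio are incompatible. Under the assumptions of EA-Market, every deterministic hiding mechanism has worst-case ratio $\mu^{\Omega(1)}$. For general $C$ the bound is $C(2^{\Omega(\log^2\mu/C)}-1)$, and randomized hiding mechanisms have ratio $\Omega(\log^2\mu)$ however large $C$ is. On some networks, bidders can extract almost all of the internal wiring from any deterministic $O(\log\mu)$-competitive mechanism. These results use directed networks, one-slot leases, and two-source synchronous or centralized requests. For $C\ge25\log\mu$ and normalized computing needs, a truthful hiding mechanism matches the deterministic bound up to constants, including the one in the exponent. It achieves $O(\log^2\mu)$ once $C\ge25\log^2\mu$. It needs a one-time choice of a stand-in network, which we do not make efficient.**

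***Index Terms*—Edge Computing, Online Auctions, Topology Privacy, Competitive Analysis, Lower Bounds**

## I. Introduction

An edge provider that sells performance guarantees has two reasons to keep its network out of the bidding process. Customers do not want to choose paths and servers, and the layout of the network is sensitive information.

Yu *et al.* [1] designed EA-Market with both reasons in mind. A bidder asks for a Service-Level Agreement (SLA) by stating her data sources, rates, delay bound and value. The provider chooses all resources. The auction is deterministic, truthful and $O(\log\mu)$-competitive in social welfare.

A bidder who is not shown the network may still learn about it from the provider's answers. No formal secrecy is claimed in [1], and this paper asks whether the result can be improved to include it. Some disclosure is inherent in selling capacity, so we set a modest goal. Bidders may learn *which sets of requests the network can carry*, but nothing more about how it is built.

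Even this goal is expensive, because two networks can carry the same request sets offline while leaving very different room for online routing. A hiding mechanism must make decisions that are safe on all such networks at once. We obtain the following results.

- Under the assumptions of [1], the worst-case ratio of a deterministic hiding mechanism is polynomial in $\mu$ (Theorem 1). A polylogarithmic ratio requires a capacity-to-demand factor of $\Omega(\log^2\mu/\log\log\mu)$.
- Randomized hiding mechanisms have worst-case ratio $\Omega(\log^2\mu)$, even for arbitrarily small requests. If statistical distance $\delta$ is tolerated, the bound is $\Omega(\min\{\log^2\mu,(\log\mu)/\delta\})$ (Theorem 2).
- There are sparse $n$-node networks with $\Theta(n\log n)$ bits of wiring that no feasibility query can detect. Any deterministic $O(\log\mu)$-competitive mechanism, including EA-Market, gives away 99% of these bits after polynomially many requests in expectation (Theorem 3 and Corollary 1).
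- For capacity-to-demand factors of at least $25\log\mu$, we give a truthful hiding mechanism based on a stand-in network (Theorem 4). It shows that Theorem 1 has the right form, and that Theorem 2 is tight in $\mu$ for sufficiently small requests.

Sec. II reviews earlier work, and Sec. III defines the model. Sec. IV proves the lower bounds. Sec. V gives the matching mechanism and discusses limitations. Sec. VI concludes.

## II. Background and Related Work

### A. Online Admission, Pricing and Routing

EA-Market builds on the exponential prices of Awerbuch, Azar and Plotkin [2], who also proved a logarithmic lower bound. Logarithmic ratios are known for virtual network embedding [3], and Ekbatani *et al.* [4] found the leading constant for assigning jobs to reusable servers. Bartal, Gonen and Nisan [5] studied how the ratio of truthful posted prices depends on the supply. None of these works restricts what the decisions may reveal.

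When every request must be served, online routing achieves congestion within a logarithmic factor of the optimum [6], [7]. The halving argument of Azar, Naor and Rom [8] shows that such a factor is necessary.

We use this halving argument, together with rising-value sequences of the kind familiar from [2], [5]. Without hiding, the two losses only add. Our contribution is a family of equivalent networks on which hiding makes them multiply. Our upper bound composes the known techniques of [1], [2], [6], [7], and serves to show tightness.

### B. Topology Inference and Private Approximation

The closest work on leakage is by Pignolet, Schmid and Tredan [9]. Their attacker reconstructs a substrate by asking which virtual networks can be embedded in it. We concede all feasibility information and study the additional leakage forced by online competitiveness.

Our definition adapts the functional privacy of Feigenbaum *et al.* [10], in the equivalence-class form of Beimel *et al.* [11]. Lower bounds for private approximation such as [11], [12] rest on complexity assumptions, whereas ours are unconditional. The distinction between offline and online routability goes back to rearrangeable and wide-sense nonblocking switches [13]. We know of no earlier bounds on the competitive cost of hiding a network.

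## III. System Model

Table I lists the main symbols. Logarithms are binary unless written $\ln$, and $[N]=\{1,\dots,N\}$.

TABLE I: Notation

| Symbol | Meaning |
|---|---|
| $n,\ K$ | Numbers of nodes and of computing resource types |
| $F,\ T$ | Bounds on bid density and lease duration |
| $\mu$ | $2(FT+1)$ |
| $C$ | Capacity-to-demand factor, an integer |
| $c_e,\ u_e$ | Capacity of resource $e$, and its use by a scheme |
| $h,\ N$ | Numbers of tiers and groups in the hard networks |

### A. Network and Request Model

We follow [1]. A network $\mathcal G$ is a simple directed graph on $n$ nodes, some of which are access points (APs) or edge nodes. Each link has a bandwidth and a delay. Each edge node has capacities for $K$ computing resource types. Time is slotted. A *resource* $e$ is a link, or one resource type at one edge node, in one slot.

Request $j$ specifies source APs with rates $B_j(s)$ of total $\mathbf B_j$, computing needs $r^j_k$ per unit of traffic, a delay bound, a duration $T_j\le T$, and a bid $\gamma_j$. It starts in the slot in which it arrives.

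A *scheme* sends each source's traffic to edge nodes along paths that meet the delay bound. Traffic may be split among paths. An *asynchronous* request has no further constraint. A *synchronous* request requires all its sources to split among edge nodes in the same proportions. A *centralized* request must use one edge node. A set of requests is *feasible* if it has schemes that jointly respect all capacities.

**Assumption 1.** *Every request satisfies $(n+K)\mathbf B_j\le\gamma_j/T_j\le FB_j(s)$ for each of its sources $s$. In particular, $F\ge n+K$.* □

**Assumption 2.** *All capacities are at least 1, and $\mathbf B_j\le1/C$, where $C\ge\log\mu$. Every nonzero $r_k^j$ lies in $[1/F,1]$.* □

**Remark:** These imply the two assumptions of [1], which correspond to the smallest allowed $C$. The normalization of $r_k^j$ is ours. The lower bounds use only $K=1$ and $r_1^j=1$. □

### B. Mechanism and Hiding Model

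A *market* fixes $n,K,F,T,C$ and the names of the APs and edge nodes. A mechanism knows the market and its own network. On each arrival, it irrevocably rejects the request, or accepts it with a scheme and a payment. It may never exceed a capacity.

As in [1], bids are taken to be values, and welfare is the total accepted value. A mechanism is *$\theta$-competitive* if its expected welfare is at least $1/\theta$ of the offline optimum, on every network and request sequence of the market. The bidders' *view* is the sequence of decisions and payments.

**Definition 1.** *Two networks of a market are **equivalent** if the same sets of requests are feasible in both. This ranges over all requests of duration at most $T$, with arbitrary types, sources, rates, computing needs and delay bounds.* □

**Definition 2.** *A mechanism is **$\delta$-hiding** if, for every request sequence, its views on any two equivalent networks are within total variation distance $\delta$. It is **hiding** if $\delta=0$.* □

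Schemes are not part of the view, so routing may depend on the network in any way. Our lower bounds assume neither truthfulness nor efficiency, and they ignore payments.

## IV. Lower Bounds for Hiding Mechanisms

### A. A Family of Equivalent Networks

Fix integers $h\ge2$ and $N\ge2^h$. Let $U=N2^h$, and let $g_a=2^{h-a-1}$ for $a=0,\dots,h-1$. For a binary string $z$, let $z|a$ be its prefix of length $a$.

There are $h$ *tiers* of ordinary APs, and tier $a$ contains $Ng_a$ of them. A *wiring* $\pi$ partitions these APs into $N$ *groups*, each with $g_a$ APs of every tier $a$. The network $\mathcal G_\pi$ is built as follows. Links have capacity 1 and delay 1 unless stated otherwise.

- **Edge nodes.** For each binary string $w$ with $0\le|w|<h$, there is an edge node $E_w$ of computing capacity $U$. There is also an *anchor* AP $I_w$, whose only link leads to $E_w$ and has capacity $U$.
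- **Uplinks.** Each ordinary AP has one link, leading to its own gateway node.
- **Cores.** Each group has $2^h$ disjoint *core links*, indexed by $z\in\{0,1\}^h$. Every gateway of the group has a link to the tail of each of them. The head of core link $z$ has links to $E_{z|0},\dots,E_{z|(h-1)}$.
- **Bypasses.** Each gateway of tier $a$ has a link of delay 3 to every $E_w$ with $|w|\ne a$.

Thus, when $|w|=a$, a tier-$a$ AP reaches $E_w$ only through the $2g_a$ core links of its group whose indices begin with $w$.

The number of nodes is $n=4U-2N+2^{h+1}-2\le4U-2$. Define the market $\mathcal M(h,N,C)$ by $K=T=1$ and $F=2(n+1)U$, with any integer $C\ge\log\mu$. Then $U\le\mu\le16U^2$, so

$$h+\log N\le\log\mu\le2h+2\log N+4.\tag{1}$$

Let $q=2C$. A *standard request from $s$ to $w$ of density $v\in[1,U]$* has two sources of rate $1/q$ each: an ordinary AP $s$ of tier $|w|$, and the anchor $I_w$. It has unit computing need, delay bound 4 and bid $2(n+1)v/q$. Both assumptions hold.

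The request may be synchronous or centralized. In either case, the anchor forces all of its traffic to $E_w$. We measure welfare in units of $2(n+1)$, so the request is worth $v/q$.

**Lemma 1.** *All networks $\mathcal G_\pi$ are equivalent. A set of standard requests is feasible if and only if every ordinary AP has total rate at most 1 in each slot.* □

*Proof.* Since $T=1$, it suffices to consider one slot. Take any amounts of traffic from ordinary APs to edge nodes such that each AP sends at most 1. We show that every $\mathcal G_\pi$ can route them.

Traffic from tier $a$ to $E_w$ with $|w|\ne a$ takes a bypass. Route the remaining traffic of each group greedily, in the order $a=h-1,\dots,0$, splitting it when needed. Tier-$a$ traffic has $2g_a$ unit core links available. The group's total traffic in tiers $a,\dots,h-1$ is at most $g_a+\dots+g_{h-1}=2g_a-1$, so there is always room. On every other link used, all traffic passes through a single uplink or a single core link. Its load is therefore at most 1.

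Now take any request set that is feasible in $\mathcal G_\pi$. Keep the amount that each request sends from each source to each edge node. This preserves the type constraints, the computing loads and the anchor traffic. The uplink capacities allow us to route the ordinary traffic in $\mathcal G_{\pi'}$ as above. Every path from an ordinary AP to an edge node has delay 4 in both networks, so the delay bounds are also preserved. This proves equivalence.

For standard requests, the uplink condition is clearly necessary. If it holds, $E_w$ receives at most $Ng_{|w|}\le U/2$ from ordinary APs and the same amount from its anchor. Hence it is also sufficient. □

The cores never constrain an offline solution. The next lemma, which is the halving argument of [8], shows that they do constrain online routing.

**Lemma 2.** *Fix a mechanism on $\mathcal G_\pi$, a group $P$, and the history before some slot. Draw $z\in\{0,1\}^h$ uniformly and independently. Suppose the slot consists of phases $a=0,\dots,h-1$, where phase $a$ is a sequence of standard requests to $z|a$ that is determined by $z|a$. Let $L_a$ be the average accepted rate at the tier-$a$ APs of $P$. Then*

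$$\mathbb E\Big[\sum\nolimits_aL_a\Big]\le2.\tag{2}$$

*Proof.* Fix the mechanism's coins. Its decisions and routes in phase $a$ are then determined by $z|a$. In that phase it places $g_aL_a$ units on the $2g_a$ core links of $P$ whose indices begin with $z|a$. Given $z|a$, link $z$ is uniform among them. Its expected final load is therefore $\sum_a\mathbb E[L_a]/2$, which cannot exceed 1. □

### B. Deterministic Mechanisms

**Theorem 1.** *In the market $\mathcal M(h,8^h,C)$, every deterministic hiding $\theta$-competitive mechanism satisfies*

$$\theta>C\big(2^{h^2/(6C)}-1\big),\qquad\text{where }h\ge(\log\mu-4)/8.\tag{3}$$

*In particular, $\theta\ge\mu^{\Omega(1)}$ when $C=\lceil\log\mu\rceil$.* □

*Proof.* Let $m=\lfloor2q/h\rfloor+1$ and $\rho=2^{h/m}$. Since $q\ge h$, we have $m\le3q/h$, and so $\rho\ge2^{h^2/(6C)}$. Suppose for contradiction that $\theta\le q(\rho-1)/2$. By Lemma 1, the mechanism makes the same decisions on every $\mathcal G_\pi$. We may therefore examine its decisions first and choose $\pi$ afterwards.

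*Tests.* A *test* of AP $s$ toward $w$ runs through levels $\ell=0,\dots,m-1$. At level $\ell$, it submits standard requests from $s$ to $w$ of density $\rho^\ell\le2^h$, one at a time. It moves to the next level as soon as one is accepted. If $q$ requests of one level are rejected, the test stops and *fails*. Otherwise it *passes*, leaving an accepted rate of $m/q$ at $s$.

*Few tests fail.* Consider an input consisting of tests of distinct APs in one slot, at most $2^h$ of which pass. We claim that fewer than $4^h$ fail.

Let $Y$ be the sum of $\rho^\ell$ over the failed tests, where $\ell$ is the level of failure. By Lemma 1, the $q$ last requests of all failed tests are jointly feasible. The optimum is thus at least $Y$.

The mechanism earns less than $\rho^\ell/(q(\rho-1))$ from a test that fails at level $\ell$, and less than $2^h/(q(\rho-1))$ from a test that passes. If at least $4^h$ tests fail, then $Y\ge4^h$, and the welfare is less than

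$$\frac{Y+4^h}{q(\rho-1)}\le\frac{2Y}{q(\rho-1)}\le\frac Y\theta .$$

This contradicts competitiveness and proves the claim. Such an input therefore contains fewer than $2\cdot4^h$ tests.

*Choosing the group.* Lemma 2 needs a group that does not depend on $z$. We build one set $P$, initially empty, together with an input $\sigma_w$ for every string $w$ with $|w|<h$.

Proceed through $a=0,\dots,h-1$. For every $w$ of length $a$, initialize $\sigma_w$ to the finished input $\sigma_{w|(a-1)}$, or to the empty input if $a=0$. Then repeat the following two steps $g_a$ times.

1. For each $w$ of length $a$: while some tier-$a$ AP is untested in $\sigma_w$ and would fail a test toward $w$ appended to $\sigma_w$, append that test.
2. Choose a tier-$a$ AP $s$ that is untested in all these inputs. Add $s$ to $P$, and append its test toward $w$ to each $\sigma_w$.

Only Step 2 can add passing tests, so each input has at most $\sum_ag_a<2^h$ of them. By the claim, the inputs of length-$a$ strings together test fewer than $2^{h-1}\cdot2\cdot4^h=N$ APs. Every tier has at least $N$ APs, so Step 2 can always be performed. Its test passes in every $\sigma_w$, because Step 1 has terminated.

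*Overloading the core.* The set $P$ has $g_a$ APs in each tier $a$, so it is a group of some wiring $\pi$. Draw $z$ uniformly and run $\sigma_{z|(h-1)}$ on $\mathcal G_\pi$. This input has the form required by Lemma 2. Every AP of $P$ passes its test, so $\sum_aL_a=hm/q>2$ for every $z$. This contradicts (2).

The bound on $h$ follows from (1). For $C=\lceil\log\mu\rceil\le8h+4$, the exponent in (3) is $\Omega(h)=\Omega(\log\mu)$. □

### C. Randomized Mechanisms

Divide each tier $a$ into $N$ fixed, public *bundles* of $g_a$ APs, indexed by $[N]$. A wiring is *bundled* if each group consists of one bundle from every tier. It is then described by $N$ tuples in $[N]^h$, one per group.

A *probe* is the following random input for one slot. Draw $z\in\{0,1\}^h$ uniformly, and run phases $a=0,\dots,h-1$. Phase $a$ starts from a set $S_{a,0}\subseteq[N]$ of size $2^{k_a}$ and ends with one *survivor* $b_a$. The starting set may depend on $b_0,\dots,b_{a-1}$, but not on $z$ or on the decisions in this slot. For $\ell=0,\dots,k_a$:

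1. For each AP in each tier-$a$ bundle of $S_{a,\ell}$, submit $q$ standard requests to $z|a$ of density $U/(g_a|S_{a,\ell}|)$.
2. If $\ell<k_a$, let $S_{a,\ell+1}$ be a uniformly random half of $S_{a,\ell}$.

Here $S_{a,k_a}=\{b_a\}$, and all densities lie in $[1,U]$. Let $b=(b_0,\dots,b_{h-1})$. Let $X$ be the sum, over tiers $a$, of the average accepted rate at the APs of bundle $b_a$. The uplinks ensure $0\le X\le h$, and bidders can compute $X$ from the decisions.

**Lemma 3.** *The optimum of a probe is at least $U\sum_a(1+k_a/2)$. On any fixed $\mathcal G_\pi$, after any history, a mechanism's expected welfare from a probe is $U\,\mathbb E[X]$.* □

*Proof.* For each bundle, accept the last batch submitted to it. This is feasible by Lemma 1. It earns $U/2$ at each level $\ell<k_a$, and $U$ at level $k_a$.

For the second statement, let $x_{a,\ell}(i)$ be the accepted fraction of the level-$\ell$ requests at bundle $i$ of tier $a$. The welfare from this level is $U$ times the average of $x_{a,\ell}$ over $S_{a,\ell}$. Given everything up to the end of the level, $b_a$ is uniform in $S_{a,\ell}$. The expected welfare from the level is therefore $U\,\mathbb E[x_{a,\ell}(b_a)]$. Finally, $X=\sum_{a,\ell}x_{a,\ell}(b_a)$. □

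**Theorem 2.** *In the market $\mathcal M(h,2^h,C)$, every randomized $\delta$-hiding $\theta$-competitive mechanism satisfies*

$$\theta\ge\frac{h(h+2)}{4+2\delta h}=\Omega\Big(\min\Big\{\log^2\mu,\frac{\log\mu}{\delta}\Big\}\Big).\tag{4}$$

*Proof.* Use the probe with $S_{a,0}=[N]$ in every phase, so that $k_a=h$. Its optimum is at least $Uh(h+2)/2$.

For each tuple $b$, fix a bundled wiring $\pi(b)$ in which $b$ is a group. Condition on all the sets $S_{a,\ell}$. This fixes $b$ and leaves $z$ uniform. Lemma 2 then gives $\mathbb E[X]\le2$ when the probe is run on $\mathcal G_{\pi(b)}$.

Now fix one wiring $\pi_0$. For every outcome of the probe, the views on $\mathcal G_{\pi_0}$ and $\mathcal G_{\pi(b)}$ are within distance $\delta$. Since $X\in[0,h]$, we get $\mathbb E[X]\le2+\delta h$ on $\mathcal G_{\pi_0}$. By Lemma 3, the expected welfare on this network is at most $U(2+\delta h)$. Comparing it with the optimum, and using $\log\mu\le4h+4$, gives (4). □

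### D. Recovering the Wiring from a Competitive Mechanism

A mechanism with a smaller ratio must leak something. We now show that a deterministic one leaks almost the whole wiring. The first step adapts the probe to any list of candidate groups.

**Lemma 4.** *For every nonempty $W\subseteq[N]^h$, there is a probe that always has $b\in W$ and optimum at least $(U/4)\log|W|$.* □

*Proof.* Suppose $M\ge1$ tuples of $W$ extend $(b_0,\dots,b_{a-1})$. Split them by their next entry, and sort the counts as $M_1\ge M_2\ge\cdots$, padded with zeros. Some $k\ge0$ satisfies $M_{2^k}\ge M2^{-(2k+1)}$, since otherwise

$$M\le\sum\nolimits_k2^kM_{2^k}<M\sum\nolimits_k2^{-k-1}=M.$$

Let $k_a=k$, and let $S_{a,0}$ consist of the $2^k$ most frequent entries. Whichever entry survives, at least $M2^{-(2k_a+1)}$ tuples remain.

After $h$ phases exactly one tuple remains. Hence $b\in W$ and $\sum_a(2k_a+1)\ge\log|W|$. Lemma 3 completes the proof, since $1+k_a/2\ge(2k_a+1)/4$. □

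Algorithm 1 discards a tuple when the mechanism repeatedly accepts more on it than a real group could carry. It uses only accept/reject decisions and a bound $\theta$ on the ratio.

**Algorithm 1:** Wiring Recovery

1. Set $W\leftarrow[N]^h$, and give every tuple score 0.
2. While $|W|>2^{24\theta}$:
   - Run the probe of Lemma 4 in a new slot, obtaining $b$ and $X$.
   - Add $X-4$ to the score of $b$.
   - If this score is at least $2h\ln N$, remove $b$ from $W$.
3. Return $W$.

**Theorem 3.** *Let a deterministic $\theta$-competitive mechanism run on $\mathcal G_\pi$ in the market $\mathcal M(h,N,C)$, where $\pi$ is an unknown bundled wiring. Algorithm 1 uses at most $hN^h(\ln N+1)$ slots in expectation. It returns at most $2^{24\theta}$ tuples, which include all groups of $\pi$ with probability at least $1-1/N$.* □

*Proof.* We prove the two guarantees in turn.

*Correctness:* Fix a group $b^*$ of $\pi$. Condition on the past, and on sets $S_{a,\ell}$ that make $b=b^*$. Lemma 2 gives $\mathbb E[X]\le2$. Since $e^t\le1+2t$ on $[0,1]$,

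$$\mathbb E\big[e^{(X-4)/h}\big]\le(1+4/h)e^{-4/h}\le1.$$

Other probes leave the score of $b^*$ unchanged. So $\exp(\text{score of }b^*/h)$ is a nonnegative supermartingale starting at 1. By Ville's inequality, it ever reaches $N^2$ with probability at most $N^{-2}$. A union bound over the $N$ groups proves correctness.

*Number of slots:* Let $R$ be the number of probes, truncated at an arbitrary integer, and let $X_1,\dots,X_R$ be their values of $X$. By Lemma 4, each probe has optimum at least $6\theta U$. The mechanism is deterministic, so its guarantee holds for every realized input, and its welfare is at least $6UR$.

Whether a probe is run depends only on the past. Applying Lemma 3 to each probe thus gives $\mathbb E[\sum_{i\le R}X_i]\ge6\,\mathbb E[R]$. No score ever exceeds $2h\ln N+h$, so

$$2\,\mathbb E[R]\le\mathbb E\Big[\sum\nolimits_{i\le R}(X_i-4)\Big]\le N^h(2h\ln N+h).$$

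Letting the truncation tend to infinity finishes the proof. □

**Corollary 1.** *For all constants $\alpha,\eta>0$, there are families of $2^{H}$ equivalent networks with $n$ nodes, $O(n)$ links and $H=\Theta(n\log n)$ such that the following holds for $C=\lceil\log\mu\rceil$. Against any deterministic $(\alpha\log\mu)$-competitive mechanism, bidders can narrow the family to $2^{\eta H}$ candidates. They use polynomially many requests in expectation and retain the true network with probability $1-O(1/n)$.* □

*Proof.* There are $(N!)^{h-1}$ bundled wirings, so $H\ge(h-1)N\log(N/e)$. At most $|W|^N\le2^{24\theta N}$ of them have all their groups in $W$. By (1),

$$\frac{24\theta N}{H}\le\frac{24\alpha(2h+2\log N+4)}{(h-1)\log(N/e)},$$

which tends to $48\alpha/(h-1)$ as $N\to\infty$. Choose a constant $h>1+48\alpha/\eta$. The networks then have $\Theta(N)$ nodes and links, and each probe contains $O(NC)$ requests. □

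## V. A Matching Hiding Mechanism

### A. Mechanism Design

We return to arbitrary markets and all three request types. Fix one network $\mathcal G_0$ in each equivalence class as its *stand-in*. The mechanism sells capacity on the stand-in at conservative prices, and then routes the winners on the real network $\mathcal G$.

We use the provisioning algorithm of [1, Theorem 3 and Sec. IV-F] with $\epsilon=1$, and call it the *oracle*. It takes a network, a request and nonnegative unit prices $p_e$, and it ignores capacities. If the request has a scheme, the oracle returns one with a single simple path per source, whose cost $\sum_ep_eu_e$ is at most twice the minimum over all schemes. It is deterministic and runs in polynomial time.

Divide time into windows of $T$ slots. The requests that start in one window form a *block*. Let $\Lambda=25\log\mu$ and $\lambda=2/\Lambda$.

**Algorithm 2:** Stand-In Auction, on arrival of request $j$

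1. For each resource $e$ of $\mathcal G_0$, set $p_e=\mu^{2\Lambda\xi_e}-1$, where $\xi_e$ is the booked fraction of its capacity.
2. Call the oracle on $\mathcal G_0$ with prices $p_e$. Reject if there is no scheme or its cost exceeds $\gamma_j$.
3. Otherwise accept, charge that cost, and book the scheme in $\mathcal G_0$.
4. For each resource $e$ of $\mathcal G$, set $\omega_e=(5/4)^{\xi'_e/\lambda}$, where $\xi'_e$ is the fraction of its capacity used by earlier requests of the same block.
5. Call the oracle on $\mathcal G$ with prices $\omega_e/c_e$, and provision the returned scheme.

### B. Analysis of the Mechanism

**Lemma 5.** *For any value $\Lambda\in[2,C]$, Steps 1–3 keep $\xi_e\le2/\Lambda$ on every resource. Their welfare is at least $1/(1+4\kappa)$ of the optimum on $\mathcal G_0$, where $\kappa=C(\mu^{2\Lambda/C}-1)$.* □

*Proof.* If $\xi_e\ge1/\Lambda$, then $p_e\ge\mu^2-1>F^2T$. A returned scheme that uses $e$ has $u_e\ge\min_sB_j(s)/F$. Its cost then exceeds $FT\min_sB_j(s)\ge\gamma_j$, and the request is rejected. One request adds at most $1/C$ to $\xi_e$, so $\xi_e\le1/\Lambda+1/C\le2/\Lambda$.

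Let $\Phi=\sum_ec_ep_e$, which is initially 0. By convexity, $\mu^{2\Lambda t}-1\le\kappa t$ for $0\le t\le1/C$. Accepting $j$ therefore increases $\Phi$ by

$$\sum\nolimits_ec_e(p_e+1)\big(\mu^{2\Lambda u_e/c_e}-1\big)\le\kappa\sum\nolimits_e(p_e+1)u_e\le2\kappa\gamma_j.$$

The last step uses the acceptance rule and $\sum_eu_e\le T_j(n+K)\mathbf B_j\le\gamma_j$. If $V$ is the welfare, the final potential is thus at most $2\kappa V$.

Consider a rejected request that belongs to the optimum. Its bid is less than twice the cost of its offline scheme at the final prices, since prices never fall. These schemes jointly respect capacities, so such bids sum to at most $2\Phi$. The optimum is at most $V+2\Phi\le(1+4\kappa)V$. □

**Lemma 6.** *If $C\ge\Lambda=25\log\mu$, then Steps 4–5 never exceed a capacity of $\mathcal G$.* □

*Proof.* By Lemma 5, the accepted requests remain feasible in $\mathcal G_0$ when all their rates are multiplied by $1/\lambda$. By equivalence, the scaled set is feasible in $\mathcal G$. Scaling back gives schemes $u^{*j}$ in $\mathcal G$ with $\sum_ju^{*j}_e\le\lambda c_e$ for every $e$. In particular, Step 5 always finds a scheme.

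Fix a block. It touches at most $2T$ slots, which contain $M\le2Tn(n+K)\le\mu^2/2$ resources. Let $\Psi$ be the sum of $\omega_e$ over these resources, so initially $\Psi=M$. Write $\bar\omega_e$ and $\bar\Psi$ for the final values.

The scheme $u$ chosen for request $j$ has $u_e\le1/C\le\lambda c_e$. Since $(5/4)^t-1\le t/4$ on $[0,1]$, it increases $\Psi$ by at most

$$\frac1{4\lambda}\sum\nolimits_e\frac{\omega_eu_e}{c_e}\le\frac1{2\lambda}\sum\nolimits_e\frac{\bar\omega_eu_e^{*j}}{c_e}.$$

Summing over the block gives $\bar\Psi-M\le\bar\Psi/2$, so $\bar\Psi\le\mu^2$. Hence

$$\xi'_e\le\lambda\log_{5/4}\mu^2=\frac4{25\log(5/4)}<\frac12.$$

Each slot is touched by at most two blocks, which proves the lemma. □

**Theorem 4.** *Under Assumptions 1 and 2 with $C\ge25\log\mu$, Algorithm 2 is deterministic, hiding, truthful in the bids, individually rational and budget-balanced. Its competitive ratio is at most*

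$$1+4C\big(2^{50\log^2\mu/C}-1\big).\tag{5}$$

*Given the stand-in, it makes at most two oracle calls per request.* □

*Proof.* The view depends only on the requests and on $\mathcal G_0$, which is common to all equivalent networks. Each bidder faces a nonnegative price that does not depend on her bid, and she wins exactly when her bid covers it. This gives the three economic properties. Lemma 6 gives feasibility. Equivalent networks have the same optimum, so Lemma 5 gives (5). □

**Corollary 2.** *Over markets with $C\ge25\log^2\mu$, the optimal worst-case ratio of $\delta$-hiding mechanisms, as a function of $\mu$ and $\delta\in[0,1]$, is $\Theta(\min\{\log^2\mu,(\log\mu)/\delta\})$.* □

*Proof.* Theorem 2 gives the lower bound. For such $C$, expression (5) is $O(\log^2\mu)$.

For the other term, run Steps 1–3 directly on $\mathcal G$ with $\Lambda=2$, and provision the booked schemes. By Lemma 5, this is feasible and $O(\log\mu)$-competitive. Do this with probability $\delta$, and otherwise reject everything. The result is $\delta$-hiding with ratio $O((\log\mu)/\delta)$. □

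### C. Discussions

**Capacity needed for hiding.** By (3) and (5), deterministic hiding mechanisms can guarantee a polylogarithmic ratio exactly when $C=\Omega(\log^2\mu/\log\log\mu)$. EA-Market needs only $C\ge\log\mu$. We have not optimized the constants, and the exponent in $\mu^{\Omega(1)}$ is small. We do not know whether randomized hiding mechanisms can reach $O(\log^2\mu)$ when $C=\Theta(\log\mu)$.

**Scope of the lower bounds.** Our bounds are worst-case bounds in $\mu$ and $C$. The hard markets have $T=1$, and we do not determine the dependence on $n$, $F$ and $T$ separately. Theorems 1 and 2 also use synchronous or centralized requests to fix a destination. Markets with only asynchronous requests are not covered.

**Computation.** Theorem 4 does not provide an efficient way to select a stand-in. A provider that has already published an equivalent network can use that one. The polynomial in Corollary 1 has large degree, so the corollary describes what a mechanism discloses and is not a practical attack.

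## VI. Conclusions

We studied whether the logarithmic guarantee of EA-Market can be combined with a guarantee that bidders learn only offline feasibility. In general networks it cannot. Under the original assumptions, deterministic hiding raises the worst-case ratio from logarithmic to polynomial in $\mu$. With sufficiently small requests, the optimal ratio is $\Theta(\log^2\mu)$, with or without randomization. On suitable networks, a deterministic mechanism that keeps the logarithmic ratio discloses almost all of the internal wiring.
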